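# Realisable Scaled Relative Graphs of State-Space Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scaled Relative Graph (SRG) of a linear system can be computed exactly from gain calculations. We ask which regions such a computation can return when the system has a state-space model. If unstable systems and any number of inputs are allowed, the closures of SRGs on $\mathcal L_2$ are precisely the closed, conjugate-symmetric, hyperbolically convex, semialgebraic sets other than $\emptyset$ and $\{\infty\}$. With $m$ inputs, the boundary curves in the Beltrami-Klein disc have gonality at most $m^2$, and this bound is attained for every $m$. Each extra input therefore produces regions that no number of extra states can produce. For SRGs defined through truncations, an interior disc condition is also necessary. Adding it gives an exact characterisation among bounded regions whose curved boundary stays away from the real axis.

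## 1. Introduction

The SRG of Ryu, Hannah and Yin [1] records the gains and angles of an operator as a region in the complex plane. Chaffey, Forni and Sepulchre [2] used these regions to analyse feedback loops. Two versions are now in use [3]: the *soft* SRG, built from signals in $\mathcal L_2$, and the *hard* SRG, built from their truncations.

For linear systems, the passage from a model to its SRG is well understood. Pates [4] showed that the Beltrami-Klein mapping turns the SRG of a bounded operator into a numerical range. Nauta and Pates [5] extended the resulting convexity to closed operators, and obtained both SRGs of a transfer function from maximum and minimum gains. For state-space models they reduced these gains to the Bounded Real Lemma. An exact construction of the hard SRG is also given in [6].

These results do not say which regions can occur. For numerical ranges of constant matrices, the corresponding question was answered by Helton and Spitkovsky [7]: the polar set must be rigidly convex, which is a severe restriction. The closest frequency-dependent result that we know of is due to Itzá-Ortiz, Martínez-Avendaño and Nakazato [8]. They show that the numerical range of a periodic banded Toeplitz operator has an algebraic boundary, and that its closure need not be the numerical range of a matrix. They give no converse. The difficulty is that a frequency response is rational, whereas an algebraic boundary usually has no rational parametrisation.

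In this paper, we solve the realisation problem for the soft SRG. Section 3 shows that convexity and semialgebraicity are the only restrictions, apart from the exclusion of $\emptyset$ and $\{\infty\}$ (Theorem 1). The systems constructed there may be unstable and have many inputs, and Section 4 shows that neither feature can be avoided. Subsection 4.1 gives a sharp bound on the gonality of the boundary in terms of the number of inputs (Theorems 2 and 3). Subsection 4.2 identifies a further condition for hard SRGs, and proves it sufficient for bounded regions whose curved boundary avoids the real axis (Theorem 4). Section 5 contains examples.

## 2. Preliminaries

### 2.1 Basic notation

We write $\mathbb D$ for the open unit disc, $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, and $\operatorname{co}$ for the convex hull. A *state-space system* is a square, proper, real-rational matrix $T(s)$. A rational matrix is *stable* if it has no poles in $\operatorname{Re}s\ge0$ or at $\infty$.

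A set is *semialgebraic* if it is a finite Boolean combination of sets given by real polynomial inequalities. A function is semialgebraic if its graph is. We use the standard properties of these notions [9]. In particular, a continuous semialgebraic function of $x\geq 0$ is given near $0$ by a convergent algebraic power series in some $x^{1/q}$, called its Puiseux series.

### 2.2 Scaled Relative Graphs

The Beltrami-Klein mapping is
$$f(z)=\frac{|z|^2-1-2i\operatorname{Re}z}{1+|z|^2},\qquad f(\infty)=1 .$$
It identifies $z$ with $\bar z$, and is a semialgebraic homeomorphism from the closed upper half of $\hat{\mathbb C}$ onto $\overline{\mathbb D}$. For a non-zero pair of vectors in a complex Hilbert space, put
$$\kappa(u,y)=\frac{\|y\|^2-\|u\|^2-2i\operatorname{Re}\langle y,u\rangle}{\|u\|^2+\|y\|^2}.$$
The SRG of a linear operator $\mathbf T$ is $f^{-1}\{\kappa(u,\mathbf Tu):u\ne0\}$, where $u$ ranges over the domain. For a matrix $Z$ we write $W(Z)=f(\mathrm{SRG}(Z))$.

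A state-space system defines an operator $\mathbf T$ whose graph consists of all $(u,y)\in\mathcal L_2\times\mathcal L_2$ with $\hat y=T\hat u$. It also defines input-output maps $\mathbf T^\tau$ on $\mathcal L_2[0,\tau]$, with zero initial state. The sets $\mathrm{SRG}(\mathbf T^\tau)$ increase with $\tau$, as one sees by delaying the input. We always take closures, and call
$$\operatorname{cl}\mathrm{SRG}(\mathbf T)\qquad\text{and}\qquad\operatorname{cl}\bigcup_{\tau>0}\mathrm{SRG}(\mathbf T^\tau)$$
the *soft* and *hard* SRG. Their images under $f$ are denoted $K_{\rm soft}(T)$ and $K_{\rm hard}(T)$.

**Lemma 1.** *With poles omitted from the unions,*
$$K_{\rm soft}(T)=\operatorname{cl}\operatorname{co}\bigcup_{\omega\in\mathbb R}W(T(i\omega)),\qquad K_{\rm hard}(T)=\operatorname{cl}\operatorname{co}\bigcup_{\operatorname{Re}s>0}W(T(s)).\tag{1}$$

*Proof.* The left-hand sides are convex [5, Theorem 1]. A closed convex $K\subseteq\overline{\mathbb D}$ is determined by the longest and shortest distances from each $\alpha\in\mathbb R$ to $f^{-1}(K)$ [5, Lemma 1]. For the left-hand sides, these distances are
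$$\sup_s\bar\sigma(T(s)-\alpha I)\qquad\text{and}\qquad\inf_s\underline\sigma(T(s)-\alpha I),\tag{2}$$
with $s$ on the imaginary axis or in the right half-plane respectively [5, Theorems 3 and 4]. Here $\bar\sigma$ and $\underline\sigma$ are the extreme singular values. The right-hand sides have the same distances, since $f$ maps closed annuli with real centres to closed convex sets. ∎

### 2.3 Operations on transfer functions

We use (1) as a definition when $T$ is improper or has complex coefficients. The following facts will be used repeatedly.

**(F1)** Write $T=NM^{-1}$ with $M,N$ right coprime polynomial matrices. The range of $\binom{M(s)}{N(s)}$ extends the graph of $T(s)$ continuously across the poles, and $T(1/s)$ gives the extension to $\infty$. Each set in (1) is thus the convex hull of the compact set of values of $\kappa$ on these graphs, with $s$ on the extended axis or in the extended closed half-plane. Both sets are therefore semialgebraic, and their extreme points are such values.

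**(F2)** For either set, $K(T_1\oplus T_2)=\operatorname{co}(K(T_1)\cup K(T_2))$.

**(F3)** The substitution $s\mapsto i\omega_0+1/s$ preserves both sets, and makes $T$ proper for suitable real $\omega_0$. If $T=T_1+iT_2$ with $T_1,T_2$ real-rational, then $\left(\begin{smallmatrix}T_1&-T_2\\T_2&T_1\end{smallmatrix}\right)$ is unitarily similar to $T(s)\oplus\overline{T(\bar s)}$, and has the same two sets as $T$. Both operations preserve stability, and normality on the imaginary axis. Hence, when the number of inputs is unrestricted, it suffices to construct complex rational matrices.

**(F4)** An invertible real substitution $(u,y)\mapsto(cy+du,ay+bu)$ acts linearly on $(\|u\|^2,\operatorname{Re}\langle y,u\rangle,\|y\|^2)$. It therefore changes $\kappa$ by a projective automorphism of $\overline{\mathbb D}$. These *loop transformations* include the rotations and act transitively on $\mathbb D$.

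**(F5)** We represent half-planes by vectors $\ell\in\mathbb R^3$, through the inequality
$$\ell_0\|u\|^2+2\ell_1\operatorname{Re}\langle y,u\rangle+\ell_2\|y\|^2\ge0 .$$
If the boundary line meets $\mathbb D$, a loop transformation turns this into $\|y\|\le\|u\|$. If the half-plane also contains $K_{\rm hard}(T)$, then $T$ becomes a stable $\Phi$ with $\|\Phi(s)\|\le1$ on $\operatorname{Re}s\ge0$.

### 2.4 Algebraic curves

The *gonality* of an irreducible complex algebraic curve is the least degree of a non-constant rational function on it. It equals one exactly when the curve has a rational parametrisation. Besides the theorems of Bézout, Riemann-Roch and Riemann-Hurwitz, we need three standard facts.

- An irreducible plane curve $C$ other than a line is birational to its dual curve $C^*$ of tangent lines, and $C^{**}=C$.
- If there is a non-constant rational map from $C_1$ to $C_2$, the gonality of $C_2$ is at most that of $C_1$ [10, Appendix A].
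- (Riemann's inequality [11].) If functions of degrees $d_1$ and $d_2$ generate the function field, the genus is at most $(d_1-1)(d_2-1)$.

## 3. Algebraic characterisation of the soft SRG

A single eigenvalue that depends rationally on frequency can only follow a rational curve. We instead let several eigenvalues move along the same arc, so that only their symmetric functions need to be rational. The matrix is then obtained from a trace form. This use of trace forms is classical; see Hanselka [12], who applies it to symmetric polynomial matrices. The connection between normal rational matrix functions and real algebraic curves is studied by Yakubovich [13]. The additional point here is that all the eigenvalues can be confined to a prescribed arc of an arbitrary curve.

**Proposition 1.** *Let $Z:[0,1]\to\mathbb C^{d\times d}$ be continuous and semialgebraic. There exist a proper complex rational matrix $T$ with no imaginary poles, and finite-to-one maps $x_1,\dots,x_k:\mathbb R\cup\{\infty\}\to[0,1]$ whose images cover $[0,1]$, such that $T(i\omega)$ is unitarily similar to*
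$$Z(x_1(\omega))\oplus\dots\oplus Z(x_k(\omega))$$
*for every $\omega$. If $Z$ is upper triangular with constant diagonal, then $T$ can be chosen stable.*

*Proof.* It suffices to cover some interval $[0,\delta']$ with $\delta'>0$. The same argument then applies on each side of each point of $[0,1]$, and by compactness a finite direct sum completes the construction.

Near $0$, the real and imaginary parts of the entries of $Z$ are convergent algebraic power series in $\zeta=x^{1/q}$, for a common $q$. Together with $\zeta$ they generate a finite extension $L\subset\mathbb R((\zeta))$ of $\mathbb R(\zeta)$. This is the function field of a smooth projective real curve, of genus $g$ say. The order of vanishing in $\zeta$ defines a real point at which $\zeta$ is a local coordinate. We may therefore identify a small interval $|\zeta|<\delta$ with an arc of real points, on which the generators equal their series.

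Choose $k=2g+1$ points $0=\zeta_1<\dots<\zeta_k<\delta$ on this arc. By Riemann-Roch, the functions in $L$ with at most simple poles at these points, and no other poles, form a real vector space of dimension $k-g+1$. Omitting any one point lowers the dimension by one. Some function therefore has simple poles at exactly these $k$ points.

Let $t$ be its reciprocal, with the sign chosen so that $t$ is increasing at $\zeta=0$. Then $t$ has degree $k$ and simple zeros at the $\zeta_j$. For small $\varepsilon>0$ and $\xi\in[0,\varepsilon]$, the entire complex fibre $t^{-1}(\xi)$ thus consists of real points
$$0\le\zeta_1(\xi)<\dots<\zeta_k(\xi)<\delta ,$$
each strictly monotone in $\xi$.

Let $V(\xi)=(\zeta_j(\xi)^{l-1})_{j,l=1}^k$, an invertible Vandermonde matrix. For $\phi$ equal to a constant or to an entry of $Z(\zeta^q)$, put
$$H_\phi(\xi)=V(\xi)^\top\operatorname{diag}\big(\phi(\zeta_j(\xi))\big)V(\xi).$$
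Each entry is a sum over a complete fibre of $t$. It is therefore the value at $\xi$ of the field trace $\operatorname{Tr}_{L(i)/\mathbb C(t)}(\phi\,\zeta^{l+l'-2})$. Hence $H_\phi$ is rational in $\xi$.

Now set $\xi(s)=\varepsilon/(1-s^2)$, which maps the extended imaginary axis onto $[0,\varepsilon]$. The real-rational matrix $H_1(\xi(s))$ is even, symmetric, and positive definite on that axis. By spectral factorisation [14], it equals $R(-s)^\top R(s)$ for a real-rational $R$ with $R$ and $R^{-1}$ stable. Define
$$T_\phi(s)=R(-s)^{-\top}H_\phi(\xi(s))R(s)^{-1}.$$
The matrix $U=V(\xi(i\omega))R(i\omega)^{-1}$ is unitary and independent of $\phi$, and
$$T_\phi(i\omega)=U^*\operatorname{diag}\big(\phi(\zeta_j(\xi(i\omega)))\big)\,U .$$
Replacing each entry $\phi$ of $Z$ by the block $T_\phi$ gives the required $T$, with $x_j(\omega)=\zeta_j(\xi(i\omega))^q$. The image of $x_1$ is an interval $[0,\delta']$.

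If $Z$ is upper triangular with constant diagonal, then $T$ is block upper triangular with constant diagonal blocks. Choose a scalar stable all-pass function $\beta$ such that $\beta T$ is stable, and multiply block $(j,l)$ by $\beta^{l-j}$. The result is stable, and on the imaginary axis the change is a unitary similarity. ∎

We can now prove the main result.

**Theorem 1.** *A set $S\subseteq\hat{\mathbb C}$ is the soft SRG of a state-space system if and only if $S=f^{-1}(K)$ for a compact, convex, semialgebraic set $K\subseteq\overline{\mathbb D}$ other than $\emptyset$ and $\{1\}$. The system, which may be unstable, can be chosen to have a normal frequency response.*

*Proof.* Necessity follows from (F1), together with the fact that $T(i\omega)$ is finite for some $\omega$.

Conversely, a single point other than $1$ is realised by a constant. In every other case, $\partial K$ is a finite union of injective continuous semialgebraic arcs $\gamma:[0,1]\to\overline{\mathbb D}$, each of which avoids $f(\infty)=1$ or $f(0)=-1$. By (F2) and (F3), it suffices to realise the convex hull of one such arc. Write $\gamma=f\circ z$, with $z$ in the closed upper half of $\hat{\mathbb C}$.

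If $\gamma$ avoids $1$, apply Proposition 1 to the scalar function $z$. Then $T(i\omega)$ is normal, and $W(T(i\omega))$ is the convex hull of the points $\gamma(x_j(\omega))$. By (1), $K_{\rm soft}(T)=\operatorname{co}\gamma([0,1])$.

Otherwise apply Proposition 1 to $1/z$, obtaining $T_1$. The function $1/z$ vanishes at most once and the $x_j$ are finite-to-one. So for all but finitely many $\omega$, the matrix $T_1(i\omega)^{-1}$ exists and is normal with eigenvalues $z(x_j(\omega))$. The closure in (1) restores the finitely many omitted points of the arc, and $T=T_1^{-1}$ is as required. ∎

**Remark 1.** Scheiderer [15] proved that every convex semialgebraic set in the plane is the projection of a set defined by a linear matrix inequality. Such a lift need not come from a system. Theorem 1 shows that for compact sets, scaled into $\mathbb D$, the supporting half-planes can always be described by the Kalman-Yakubovich-Popov inequality of a single state-space model.

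## 4. Realisation of SRGs under constraints

We now examine the two freedoms used in Theorem 1, namely the number of inputs and the presence of unstable poles.

### 4.1 Systems with a fixed number of inputs

The following bound does not involve the number of states.

**Theorem 2.** *Let $T$ be an $m\times m$ state-space system, and let $K$ be $K_{\rm soft}(T)$ or $K_{\rm hard}(T)$. Every irreducible algebraic curve $C$ that contains an arc of $\partial K$ has gonality at most $m^2$.*

*Proof.* Lines and circles have gonality one. We may therefore assume that the arc is smooth, lies in $\mathbb D$, and has infinitely many tangents $\ell$. These support $K$. A line that supports $K_{\rm hard}(T)$ at a point of $\mathbb D$ also supports $K_{\rm soft}(T)$, by (F5) and the maximum principle. Thus each $\ell$ touches $K_{\rm soft}(T)$ at some frequency $\omega_\ell$. After replacing $s$ by $1/s$ if necessary, $\omega_\ell$ is finite for infinitely many $\ell$.

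With $M,N$ from (F1) evaluated at $i\omega$, define
$$A(\omega,\ell)=\ell_0M^*M+\ell_1(M^*N+N^*M)+\ell_2N^*N,\qquad F=\det A .$$
Then $F$ is a polynomial, homogeneous of degree $m$ in $\ell$, and $A(\omega,e)\succ0$ for $e=(1,0,1)$. For each of our tangents, $A(\omega,\ell)\succeq0$ for all real $\omega$, and $A(\omega_\ell,\ell)$ is singular.

By Rellich's theorem, the eigenvalues of a Hermitian matrix that is analytic in one real parameter can be chosen analytic [16, §II.6]. Hence there is an analytic $\mu(\omega)\ge0$ with
$$\mu(\omega_\ell)=0,\qquad F(\omega,\ell-\mu(\omega)e)=0 .$$
Some irreducible factor $E\in\mathbb C[\omega,\ell]$ of $F$ vanishes identically along this path. Since $\mu'(\omega_\ell)=0$, differentiation gives
$$E=\partial_\omega E=0\quad\text{at }(\omega_\ell,\ell).\tag{3}$$
Infinitely many tangents share the same $E$.

Suppose that $E$ is independent of $\omega$, or that infinitely many of these tangents share a frequency. Then $C^*$ lies in a curve $F(\omega_0,\cdot)=0$ with $\omega_0$ real. It has degree, and hence gonality, at most $m$.

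Otherwise $E$ and $\partial_\omega E$ are coprime, and their common zeros in $\mathbb C\times\mathbb P^2$ form a set of dimension one. By Bézout's theorem, this set has at most $m^2$ points over a general $\omega$. One of its components contains infinitely many of the points (3). On that component, $\omega$ is a non-constant function of degree at most $m^2$, and $\ell$ is a non-constant map to $C^*$. So $C^*$, and therefore $C$, has gonality at most $m^2$. ∎

**Theorem 3.** *For every $m\geq1$ there is a stable $m\times m$ state-space system $T$ for which $\partial K_{\rm soft}(T)\cap\partial K_{\rm hard}(T)$ contains an arc of an irreducible curve of gonality exactly $m^2$.*

*Proof.* For $m=1$ take $1/(s+1)$. Let $m\ge2$ and $D=m^2$. Let $\mathcal P_n$ be the space of complex $m\times m$ matrix polynomials of degree at most $n$ in $1/(s+1)$. Put
$$\Psi(X,Y)=\det\big(\ell_0I+\ell_1(X+Y)+\ell_2YX\big),\qquad F_T(\xi,\ell)=\Psi\big(T(s),T(-s)^\top\big),$$
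where $\xi=s^2$. Transposition shows that the last expression is even in $s$, so $F_T$ is rational in $\xi$. Define
$$\Gamma_T=\{F_T=\partial_\xi F_T=0\}\subset(\mathbb C\setminus\{0,1\})\times\mathbb P^2 .$$
We first establish the following property for suitably generic $T$.

> $(*)$ Exactly one irreducible component $\Gamma^0$ of $\Gamma_T$ has $\xi$ non-constant. It is a curve, and the closure of its image in $\mathbb P^2$ is a curve of gonality $D$.

*Step 1: the gonality of $\Gamma^0$.* The differential of $(X,Y)\mapsto(X+Y,YX)$ is invertible when $X$ and $Y$ have disjoint spectra, because its kernel is given by $\dot Y=-\dot X$ and $Y\dot X=\dot XX$. Also, a general complex ternary form of degree $m$ is an $m\times m$ determinant of linear forms [17]. Hence $\Psi$ has dense image in the affine space of forms whose $\ell_0^m$ coefficient is $1$. It therefore has a holomorphic right inverse $\Sigma$ near some form $F_0$ that defines a smooth curve.

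A general pencil $Q_0+\eta Q_1$ of forms of degree $m$ presents this curve as a simply branched cover of the $\eta$-line with $D$ sheets. The monodromy group is transitive and generated by transpositions, so it is the symmetric group $S_D$. Fix loops in a disc $|\eta|<R$ that generate it. By subtracting multiples of $F_0$, we may assume that $Q_0$ and $Q_1$ have no $\ell_0^m$ term.

Take $2D^2$ disjoint closed discs in $\mathbb C\setminus\{0,1\}$. On each, choose a branch $s=\sqrt\xi$ and an affine coordinate $\eta$ that maps the disc onto $|\eta|\le R$. Prescribe
$$\big(T(s),T(-s)^\top\big)=\Sigma\big(F_0+\varepsilon(\eta Q_0+\tfrac12\eta^2Q_1)\big).$$
The equations for $\Gamma_T$ become $F_0+O(\varepsilon)=0$ and $Q_0+\eta Q_1=0$. For small $\varepsilon\neq0$ they have $D$ transversal solutions over the chosen loops, with monodromy $S_D$.

We have prescribed $T$ on finitely many disjoint closed Jordan domains that avoid $-1$. By Runge's theorem, it is a uniform limit there of elements of $\bigcup_n\mathcal P_n$. The transversal solutions and their monodromy persist under small perturbations. They therefore occur on a non-empty open subset of $\mathcal P_n$ for some $n\ge7$.

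For $T$ in this set, Bézout's theorem leaves no further solutions over the loops. So $\Gamma^0$ is unique, and is a curve of degree $D$ over the $\xi$-line with monodromy $S_D$. Each disc contains a branch point, and Riemann-Hurwitz shows that the genus is at least $D^2-D+1$.

Since $S_D$ is primitive, no field lies strictly between $\mathbb C(\xi)$ and $\mathbb C(\Gamma^0)$. A non-constant function of degree less than $D$ is not in $\mathbb C(\xi)$, so together with $\xi$ it would generate $\mathbb C(\Gamma^0)$. Riemann's inequality would then bound the genus by $(D-1)(D-2)$, a contradiction. Thus $\Gamma^0$ has gonality $D$.

*Step 2: projection to the plane.* Fix $\ell\neq(1:0:0)$, noting that the excluded point never satisfies $F_T=0$. Then $\Psi$ is a non-constant polynomial of degree at most one in each entry of $X$ and $Y$, and so is square-free. Its zero set is therefore singular only in codimension at least two in $(X,Y)$. It follows that the conditions $\Psi=0$ and $d\Psi(\dot X,\dot Y)=0$ have codimension two in $(X,Y,\dot X,\dot Y)$.

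For distinct $\xi_1,\xi_2\notin\{0,1\}$, the values and first derivatives of $T\in\mathcal P_n$ at the four points $\pm\sqrt{\xi_j}$ can be prescribed independently, since $n\geq7$. Requiring both $(\xi_1,\ell)$ and $(\xi_2,\ell)$ to lie in $\Gamma_T$ is thus a condition of codimension four on $T$. The triples $(\xi_1,\xi_2,\ell)$ form a space of dimension four. So for $T$ outside a proper algebraic subset of $\mathcal P_n$, only finitely many such triples exist, and $\Gamma^0$ projects birationally onto its image.

Hence $(*)$ holds on a non-empty open subset of $\mathcal P_n$. In particular, it holds for some $T$ whose coefficients are algebraically independent over $\mathbb Q$. Any two such coefficient tuples are related by a field automorphism of $\mathbb C$, and these automorphisms preserve $(*)$. So $(*)$ holds for all such $T$, and therefore for a dense set of real $T\in\mathcal P_n$.

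*Step 3: the curve appears on the boundary.* Consider $T_0=\operatorname{diag}(1,\dots,m)/(s+1)^2$. With $r=1/(1-\xi)$,
$$F_{T_0}=\prod_{j=1}^m\big(\ell_0+2j(2r^2-r)\ell_1+j^2r^2\ell_2\big).$$
For $\xi\in[-3,-1]$ the factors are distinct, and none divides its own derivative. The forms $F_{T_0}$ and $\partial_\xi F_{T_0}$ are therefore coprime for each such $\xi$. Moreover, with $\xi=-\omega^2$,
$$|j(1+i\omega)^{-2}-\alpha|^2=\alpha^2+2\alpha jr-j(4\alpha-j)r^2 .$$
For $\alpha\in[m,2m]$, this is maximal only when $j=m$ and $\omega^2=3-m/\alpha\in[2,5/2]$.

Choose a real $T$ satisfying $(*)$ close to $T_0$. By compactness, the coprimality persists on $[-3,-1]$. Also, for $\alpha\in[m,2m]$, the peak gain $\gamma_\alpha=\sup_\omega\bar\sigma(T(i\omega)-\alpha I)$ is attained at some $\xi_\alpha=-\omega^2\in(-3,-1)$. Since $T$ is stable, the line
$$\ell_\alpha=(\gamma_\alpha^2-\alpha^2,\ \alpha,\ -1)$$
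supports both sets in (1) at a common point $p_\alpha$.

The function $F_T(\cdot,\ell_\alpha)$ is non-negative for $\xi<0$ and vanishes at $\xi_\alpha$. Hence $(\xi_\alpha,\ell_\alpha)\in\Gamma_T$. The fibres of $\Gamma_T$ over $[-3,-1]$ are finite, so all but finitely many $\ell_\alpha$ lie on the plane curve in $(*)$.

Finally, $\gamma_\alpha$ is semialgebraic in $\alpha$, and hence analytic on some subinterval. There $p_\alpha$ lies on both $\ell_\alpha$ and $\partial_\alpha\ell_\alpha$, since it belongs to all the neighbouring half-planes. So $p_\alpha$ traces an arc of the dual curve, which has gonality $D$. ∎

Together, the two theorems show that states cannot substitute for inputs.

**Corollary 1.** *For every $m\ge2$ there is a stable system with $m$ inputs, neither of whose SRGs is the soft or hard SRG of any state-space system with fewer inputs.*

### 4.2 Hard SRGs and stable systems

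Let $K\subseteq\overline{\mathbb D}$ be compact and convex. A *curved point* of $K$ is a point of $\mathbb D$ that is extreme in $K$ and is a limit of other extreme points. We say that $K$ has an *interior disc* at $p\in\partial K$ if $p$ lies on a closed disc of positive radius contained in $K$. Both notions are invariant under loop transformations.

We begin with a case in which the two SRGs coincide.

**Lemma 2.** *If $T$ is stable and $K_{\rm soft}(T)\subset\mathbb D$, then $K_{\rm hard}(T)=K_{\rm soft}(T)$.*

*Proof.* On the extended imaginary axis, $T$ has no real eigenvalue. By the argument principle, the number of right half-plane zeros of $\det(T-\alpha I)$ is independent of $\alpha\in\mathbb R$, and it is zero for large $\alpha$. Thus $T-\alpha I$ and its inverse are stable. By the maximum principle, the distances (2) are the same for the two sets. ∎

To use the stable case of Proposition 1, we need matrices whose SRGs move along the boundary while their eigenvalues stay fixed.

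**Lemma 3.** *Let $K\subseteq\overline{\mathbb D}$ be compact, convex and semialgebraic, with an interior disc at $p_0\in\partial K\cap\mathbb D$. There is a stable $T$ such that $K_{\rm hard}(T)$ lies in $K$ and contains a neighbourhood of $p_0$ in $\partial K$.*

*Proof.* By (F4), assume that $p_0=0$ and that the outward normal there is $1$. Locally, $\partial K$ is a graph $\{-\psi(y)+iy\}$ with $0\le\psi(y)\le Cy^2$. The Puiseux series of $\psi$ on either side has no exponent below $2$, so $\psi'$ is Lipschitz near $0$. Hence the outward normal $e^{i\theta(p)}$ is continuous and semialgebraic near $0$. Moreover, for some fixed $r>0$, there is an interior disc of radius $r$ at every nearby $p\in\partial K$.

For $c=1/\sqrt2$, small $b\in\mathbb C$ and small real $\delta$, set
$$J_b=\begin{pmatrix}-c&1&b\\0&-c&1\\0&0&-c\end{pmatrix},\qquad Z=i(I+\delta J_b)(I-\delta J_b)^{-1}.$$
Substituting $u=(I-\delta J_b)v$ into $\kappa(u,Zu)$ gives $W(Z)=2\delta\,\Omega$, where
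$$\Omega=\left\{\frac{v^*J_bv}{\|v\|^2+\delta^2\|J_bv\|^2}:v\neq0\right\}.$$

The support function $h(\delta,b,\theta)$ of $\Omega$ is the largest eigenvalue of the Hermitian part of $e^{-i\theta}J_b$, relative to $I+\delta^2J_b^*J_b$. At $\delta=b=0$ this eigenvalue is simple for all $\theta$, with unit eigenvector $(\tfrac12,ce^{i\theta},\tfrac12e^{2i\theta})$. So $h$ is real analytic for small $\delta$ and $b$, and
$$h(0,b,\theta)=c(1-\cos\theta)+\tfrac14\operatorname{Re}(be^{i\theta})+O(|b|^2).$$
The radius of curvature $h+\partial_\theta^2h$ is close to $c$, and so lies in $(0,1)$. The boundary point of $\Omega$ with outward normal $e^{i\theta}$ is $w=e^{i\theta}(h+i\partial_\theta h)$. At $\delta=\theta=0$ it equals $\bar b/4+O(|b|^2)$.

By the implicit function theorem, we can solve for $b=b(\delta,\theta,w)$ near the origin. The solution is continuous, and semialgebraic in $(\delta,e^{i\theta},w)$. Fix a small $\delta\in(0,r/2)$, and for $p\in\partial K$ near $0$ take
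$$b=b\big(\delta,\ \theta(p),\ p/(2\delta)\big).$$
The resulting matrix $Z(p)$ is upper triangular, with a constant non-real diagonal. The set $W(Z(p))\subset\mathbb D$ has outward normal $e^{i\theta(p)}$ at $p$, and its radius of curvature is everywhere less than $r$. By Blaschke's rolling theorem [18, §3.2], such a set lies in the disc of radius $r$ that has the same outward normal at $p$. Hence
$$p\in W(Z(p))\subseteq K\cap\mathbb D .$$

Undoing the loop transformation keeps $Z(p)$ upper triangular with constant diagonal. Now apply Proposition 1 on a closed boundary arc around $p_0$, followed by Lemma 2. ∎

The first part of the next theorem is in the spirit of Hübner's result [19] that boundary points of infinite curvature of a numerical range belong to the spectrum.

**Theorem 4.**

1. *For every state-space system $T$, the set $K_{\rm hard}(T)$ is semialgebraic and has an interior disc at each of its curved points.*
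2. *Let $K\subseteq\overline{\mathbb D}\setminus\{1\}$ be non-empty, compact, convex and semialgebraic, with an interior disc at each curved point. If the curved points do not accumulate on the unit circle, then $K=K_{\rm hard}(T)$ for a stable state-space system $T$.*
3. *If they do accumulate there, then for every $\rho<1$ there is still a stable state-space system $T$ such that $K_{\rm hard}(T)$ lies in $K$ and agrees with $K$ on $|p|\le\rho$.*

*Proof.* *Part 1.* Semialgebraicity is (F1). Call $v\ne0$ *static* if $T(s)v=\lambda v$ and $T(s)^*v=\bar\lambda v$ for a constant $\lambda$ and all $s$. Splitting off such vectors shows that $T$ is unitarily similar to $\Lambda\oplus T_1$, where $\Lambda$ is constant and diagonal and $T_1$ has no static vectors.

By (F2), all but finitely many extreme points of $K_{\rm hard}(T)$ lie in the closed set $K_{\rm hard}(T_1)$. A curved point $p$ is therefore an extreme point of $K_{\rm hard}(T_1)$. We will find a smooth curve in this set that passes through $p$ with non-zero velocity.

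Apply (F5) to $T_1$ and a supporting line at $p$, obtaining $\Phi$. By (F1), $p$ corresponds to $\kappa(u,Zu)$, where
$$Z=\Phi(s_0),\qquad \|Zu\|=\|u\|=1,\qquad a:=\operatorname{Re}u^*Zu\in(-1,1).$$
By (F3) we may take $s_0$ finite. Along any smooth path of unit vectors $v$ and points $s$ of the closed half-plane, $\|\Phi(s)v\|$ is stationary wherever it equals $1$. It therefore suffices to find a path through $p$ along which $\operatorname{Re}v^*\Phi(s)v$ has non-zero derivative. If $u$ is not an eigenvector of $Z+Z^*$, varying $u$ gives such a path.

Otherwise $(Z+Z^*)u=2au$. Since $Z$ is a contraction, we also have $Z^*Zu=u$, and so
$$(Z^{*2}-2aZ^*+I)u=0.$$
Thus $Z$ has a unit eigenvector $v$ whose eigenvalue $\lambda$ is one of $a\pm i\sqrt{1-a^2}$, and $\kappa(v,Zv)=\kappa(u,Zu)$.

The function $\phi(s)=\bar\lambda v^*\Phi(s)v$ satisfies $|\phi|\le1$ on the half-plane, and $\phi(s_0)=1$. If it were constant, equality in the Cauchy-Schwarz inequality would make $v$ static for $\Phi$, and hence for $T_1$. So $s_0=i\omega_0$ by the maximum principle. The tangential derivative of $\operatorname{Re}\phi$ vanishes there, and Hopf's lemma gives $\phi'(s_0)<0$. Therefore
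$$\frac{d}{d\omega}\operatorname{Re}v^*\Phi(i\omega)v\,\Big|_{\omega_0}=-\phi'(s_0)\operatorname{Im}\lambda\ne0 ,$$
and varying the frequency gives the path.

The set $K_{\rm hard}(T)$ has infinitely many extreme points, so it has an interior point. Choose affine coordinates in which $p=(0,0)$, the set lies in $y\geq0$, and $(0,1)$ is interior. Our curve is locally a graph $y=\psi(x)$ with $0\le\psi(x)\le Cx^2$. By convexity, $K_{\rm hard}(T)$ contains every point near $p$ with $y\ge Cx^2$. This gives an interior disc.

*Parts 2 and 3.* The extreme points of $K$ form a compact semialgebraic set. Apart from the curved points, it consists of finitely many points and finitely many arcs $f([a,b])$ of the unit circle. A point is realised by a constant. The convex hull of $f([a,b])$ is $K_{\rm hard}$ of the stable system $a+(b-a)/(s+1)$.

In Part 2, the curved points form a compact set, which is covered by finitely many of the neighbourhoods in Lemma 3. The direct sum of all these systems realises $K$, by (F2) and (F3).

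In Part 3, finitely many arcs of curved points end on the unit circle. Remove from each an open end so short that its convex hull misses $|p|\le\rho$. The remaining curved points form a compact set. The same construction then realises a subset of $K$ that can differ from $K$ only inside those convex hulls. ∎

Lemma 2 and Theorem 4 give a complete answer for regions that avoid the extended real axis.

**Corollary 2.** *For a non-empty compact convex set $K\subset\mathbb D$, the following are equivalent:*

1. *$f^{-1}(K)$ is the hard SRG of a state-space system;*
2. *$f^{-1}(K)$ is the soft SRG of a stable state-space system;*
3. *$K$ is semialgebraic and has an interior disc at each curved point.*

## 5. Examples

### 5.1 A boundary of genus one

Let $S=\{x+iy:x^2+(|y|-2)^4\le1\}$. The coordinates $(x,x^2+y^2)$ are projectively equivalent to those of the Beltrami-Klein disc. In these coordinates, $S$ is the region between the graphs of
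$$x^2+\big(2\pm(1-x^2)^{1/4}\big)^2,\qquad |x|\le1 .$$
Differentiating twice shows that the upper function is concave and the lower one is convex. Theorem 1 therefore applies.

Here a realisation can be written down. Put
$$\eta(s)=\frac{1+s^2}{1-s^2},\qquad q(s)=\frac{2\sqrt2\,s(s^2+\sqrt2s+1)}{(s+1)^4},\qquad T(s)=i(2+\eta(s))I+\begin{pmatrix}0&q(s)\\q(-s)&0\end{pmatrix}.$$
On the extended imaginary axis, $\eta$ covers $[-1,1]$ and $|q|^2=1-\eta^4$. So $T(i\omega)$ is normal with eigenvalues $\pm\sqrt{1-\eta^4}+i(2+\eta)$. By (F3), this gives a real system with four inputs whose soft SRG is $S$.

The boundary of $f(S)$ is birational to $x^2=1-\eta^4$, which has genus one. By Theorem 2, no single-input state-space system of any order has this SRG. The system above is unstable. However, the boundary is smooth, so Corollary 2 provides a stable system whose soft and hard SRGs both equal $S$.

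### 5.2 A family of norm balls

For real $a\ge1$, let
$$K_a=\{x+iy:|x|^a+|y|^a\le2^{-a}\}\subset\mathbb D .$$
Near the point $1/2$, the boundary departs from the line $x=1/2$ to order $|y|^a$. So $K_a$ is semialgebraic exactly when $a$ is rational, and for $1<a<2$ it has a curved point with no interior disc.

By Theorem 1, $f^{-1}(K_a)$ is the soft SRG of a state-space system if and only if $a$ is rational. By Corollary 2, the system can be chosen stable if and only if, in addition, $a=1$ or $a\ge2$. For even integers $a$, the boundary is a smooth plane curve of degree $a$, which has gonality $a-1$ by Noether's theorem. Theorem 2 then shows that every realisation needs at least $\sqrt{a-1}$ inputs.

## 6. Conclusions

We have determined exactly which regions are soft SRGs of state-space systems, and have given the sharp bound $m^2$ on the gonality of their boundaries for systems with $m$ inputs. For bounded hard SRGs, the characterisation is exact when the curved boundary stays away from the real axis. In general it holds up to an arbitrarily thin neighbourhood of that axis. We have not classified the ways in which a curved arc of a hard SRG can meet the real axis. The constructions also rely on compactness, and give no explicit upper bound on the size of a realisation.
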